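\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Bilevel Optimization with Lower-Level Uniform Convexity:\\ Optimal Rates and a Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convexity of the lower level, with exponent $p\ge2$, keeps stochastic bilevel optimization tractable when the lower-level Hessian is singular. For this class, \citet{wu} find an $\eps$-stationary point with $\tO(\eps^{-(5p-6)})$ stochastic gradients and Hessian-vector products, and they leave open whether this is tight for $p>2$.

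We show that it is not tight for any $p>2$, and that the optimal exponent depends on the lower-level dimension $d$. With the same oracle and fewer assumptions, we give a trust-region algorithm whose exponent is strictly below $\max\{p+2,2p-1\}$ for every $p>2$ and every $d$. Its complexity is $\tO(\eps^{-\max\{4,2p-2\}})$ when $d\le2$, when $p\ge3$ and $d\le4p^2-22p+32$, and in every dimension for problems that are separable in the lower-level variable. We prove a matching lower bound. For $p=4$ and $d\le8$, for example, the complexity drops from $\eps^{-14}$ to the optimal $\eps^{-6}$. A restriction on $d$ is necessary: for $p\ge3$ the optimal exponent exceeds $2p-2$ once $d\ge48p^2$, and it tends to $2p-1$ as $d$ grows. Hence for $p\ge3$ the best exponent that depends on $p$ alone is exactly $2p-1$.
\end{abstract}

\section{Introduction}

In bilevel optimization \citep{bracken}, the objective is evaluated at the solution of a second optimization problem. Hyperparameter tuning and meta-learning are typical applications \citep{franceschi}. We consider
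\begin{equation}
\min_{x\in\R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\mathop{\arg\min}_{y\in\R^{d}}g(x,y),
\end{equation}
where $f$ and $g$ are observed through stochastic derivatives. The goal is a point with $\|\nabla\Phi(x)\|\le\eps$. If $g$ is strongly convex in $y$, this takes about $\eps^{-4}$ oracle calls \citep{ji,chen21}. If $g$ is only convex, it can be intractable \citep{chen24}.

\citet{wu} introduced a class between these two, defined by \emph{lower-level uniform convexity} (LLUC) with exponent $p\ge2$. They proved that $\nabla\Phi$ is H\"older continuous with exponent $1/(p-1)$, and that their algorithm UniBiO needs $\tO(\eps^{-(5p-6)})$ calls. Two costs are natural benchmarks for this bound. A smooth single-level problem costs $\eps^{-4}$, and locating a single lower-level solution to accuracy $\eps$ costs $\eps^{-(2p-2)}$. This suggests a question.

\medskip\noindent\textbf{Can a bilevel problem under LLUC be solved for the price of one single-level problem plus one lower-level solve?}\medskip

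The answer is yes up to a lower-level dimension of order $p^2$, and for $p\ge3$ it is no beyond that order.

There are two obstacles to a positive answer. First, H\"older continuity supports only steps of length $\eps^{p-1}$, so about $\eps^{-p}$ steps are needed. Second, an accurate hypergradient requires the residual $\nabla_yg$ to be known to accuracy $\eps^{p-1}$, along a path whose length can be $1/\eps$. Even with variance reduction, these obstacles cost $\eps^{-(p+2)}$ and $\eps^{-(2p-1)}$.

We get past both by estimating differences of $\Phi$ over a larger region. The roughness of the problem is confined to the lower-level variable, so we can linearize in $x$ and tabulate the rest. The resulting model tolerates a much larger residual error than a hypergradient does. When it finds no further descent, a stationary point lies in a small known ball, and full accuracy is needed only there. Our contributions are as follows.

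\begin{itemize}
\item We prove a perturbation theorem under LLUC that decouples the two variables and bounds the effect of a residual error on differences of $\Phi$ (Theorem~\ref{thm:structure}).
\item We give an algorithm, TRUBiO, that improves the exponent $5p-6$ on the entire class of \citet{wu} for every $p>2$. It has complexity $\tO(\eps^{-\max\{4,2p-2\}})$ below an explicit dimension threshold and on separable problems (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).
\item We prove lower bounds for all randomized algorithms. They show that this rate is optimal, that the threshold has the right order for $p\ge3$, and that $2p-1$ is then the best exponent valid for all $d$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $p=3$ & $p=4$ & $p=6$ & $p=8$\\
\midrule
\citet{wu} & 9 & 14 & 24 & 34\\
This paper, all $d$ (sharp as $d\to\infty$) & $<5$ & $<7$ & $<11$ & $<15$\\
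This paper, $d\le k_p$ or separable (optimal) & 4 & 6 & 10 & 14\\
\midrule
Threshold $k_p$ & 2 & 8 & 44 & 112\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\eps$ in the oracle complexity.}
\end{table}

\section{Related Work}

\textbf{Strongly Convex Lower Levels.} The non-asymptotic theory starts with \citet{ghadimi}. With Hessian-vector products, the rate $\tO(\eps^{-4})$ \citep{ji,chen21} matches the single-level lower bound of \citet{arj23}. Recent papers determine the optimal rates for purely first-order oracles \citep{gu,zhang26,pan}. All of these results concern $p=2$.

\textbf{Uniformly Convex Problems.} For single-level stochastic problems, the optimal distance to the minimizer after $N$ samples is of order $N^{-1/(2p-2)}$ \citep{iouditski,ramdas}. The closest work to ours is \citet{wu}, whose bound is the best we know of under LLUC. We take from it the problem class, the oracle, the change of variable $z=[y]^{\circ(p-1)}$, and implicit differentiation in $z$.

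\textbf{Model-Based Methods and Variance Reduction.} Stochastic prox-linear methods linearize a smooth inner map and keep a known convex outer function \citep{zhangxiao}. \citet{larson} use a similar model in a trust region with a known nonsmooth outer function. In our setting the rough part is unknown and has to be learned. We track the residual with the Hessian-vector recursion of \citet{shen} and \citet{arj20}, truncated in the manner of \citet{catoni}, and we spread samples over grids as in multilevel Monte Carlo \citep{heinrich}. Trapping a stationary point by comparing function values is familiar from low-dimensional optimization \citep{vavasis,bubeck}.

\textbf{Lower Bounds.} Our hard instance is a chain of stages, as in \citet{carmon} and \citet{arj23}. Under LLUC the lower level cannot supply new coordinates for each stage (Lemma~\ref{lem:dim}), so all stages must share the same ones.

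\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, and $[t]=\max\{-1,\min\{1,t\}\}$. Fix $p\ge2$ and let $\nu=1/(p-1)$. Following \citet{wu}, we substitute $y=S(z)$, where $S(z)_i=\sgn(z_i)|z_i|^\nu$. For scalars,
\begin{equation}\label{eq:S}
|S(s)-S(t)|\le2^{1-\nu}|s-t|^\nu .
\end{equation}
Define
\[
\bar f(x,z)=f(x,S(z)),\qquad h(x,z)=\nabla_yg(x,S(z)),\qquad W=(\bar f,h),\qquad J=\partial_zh .
\]
Thus $\nabla_z\bar f$ and $J$ are the generalized derivative and generalized Hessian of \citet{wu}. We call $h$ the \emph{residual}, and $DW$ denotes the full Jacobian of $W$. A map is Lipschitz \emph{in $(x,y)$} if it is Lipschitz for
\[
\dist\big((x,z),(x',z')\big)=\|x-x'\|+\|S(z)-S(z')\| .
\]
Constants in $O,\Omega,\Theta$ may depend on $p$, $d$ and the constants in the assumptions, but not on $\eps$ or $d_x$. The notation $\tO$ also hides powers of $\log(1/(\eps\delta))$, where $\delta$ is the failure probability.

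\subsection{The Problem Class}

\begin{assumption}\label{ass:g}
The lower-level function satisfies the following.
\begin{itemize}
\item[(i)] $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\frac\mu p\|y'-y\|^p$ for all $x,y,y'$.
\item[(ii)] $\partial_xh$ and $J$ exist and are $l_{g,2}$-Lipschitz in $(x,y)$.
\item[(iii)] $\|\partial_xh\|\le l_{g,1}$, $\|J\|\le C$ and $\|J^{-1}\|\le1/\mu$.
\item[(iv)] The initial point satisfies $\|\nabla_yg(x_0,y_0)\|\le G_0$, where $G_0\ge1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:f}
The gradients $\nabla_x\bar f$ and $\nabla_z\bar f$ exist and are $l_{f,1}$-Lipschitz in $(x,y)$. Moreover, $\|\nabla_z\bar f\|\le l_{f,0}$ and $\Phi(x_0)-\inf\Phi\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:o}
At any point the oracle provides unbiased estimates of $\nabla_x\bar f$, $\nabla_z\bar f$, $h$, $(\partial_xh)^\top$ and $J$, with mean squared error at most $\sigma^2$. A call draws a fresh sample and returns one of the three vectors, or the product of one of the two matrices with a given vector.
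\end{assumption}

\textbf{Remark}: These conditions follow from Assumptions 3.2--3.4 of \citet{wu}. That paper writes $\lambda_{\min}(J)\ge\mu$ and uses it as $\|J^{-1}\|\le1/\mu$. If it is read as a statement about eigenvalues only, it gives $\|J^{-1}\|\le C^{d-1}/\mu^d$, which changes only a constant. That paper also assumes light-tailed noise in $\nabla_yg$ and the relaxed smoothness $\|\nabla^2_{yy}g\|\le L_0+L_1\|\nabla_yg\|$. Our upper bounds need neither, and our hard instances satisfy both. Its constants depend on $D=\|y_0-y^*(x_0)\|$, and under relaxed smoothness Gr\"onwall's inequality gives (iv) with $G_0=1+L_0De^{L_1D}$.

\begin{lemma}\label{lem:dim}
If $p>2$, Assumption~\ref{ass:g} implies $d\le(C/\mu)^{2/(p-2)}$.
\end{lemma}

So for $p>2$, treating $d$ as a constant adds no assumption to the model. The following notion lets our rates adapt to additive structure.

\begin{definition}
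An integer $k\ge2$ is an \emph{interaction order} of the problem if, for each $x$, the map $W(x,\cdot)$ is a finite sum of maps that each depend on at most $k$ coordinates of $z$.
\end{definition}

\subsection{Examples}

\textbf{Example 1.} Every problem has interaction order $k=\max\{d,2\}$.

\noindent\textbf{Example 2.} A separable problem, with $f=\sum_if_i(x,y_i)$ and $g=\sum_ig_i(x,y_i)$, has interaction order $2$ in every dimension. Pairwise terms are also allowed. This covers Examples 1, 3 and 4 of \citet{wu}, which are the examples for which that paper verifies all its conditions on $f$ and $g$.

\section{Perturbation Theorem under LLUC}\label{sec:structure}

An error in the estimated residual amounts to adding a linear term to $g$. We therefore let $Z(x,e)$ be the solution $z$ of $h(x,z)=e$, and set $V(x,e)=\bar f(x,Z(x,e))$. Then $\Phi=V(\cdot,0)$.

\begin{theorem}\label{thm:structure}
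Under Assumptions~\ref{ass:g} and~\ref{ass:f}, the maps $Z$ and $V$ are well defined and $C^1$. There is a constant $L\ge1$ such that the following hold for all $x,z,v,e$ and all $\|u\|\le1$.
\begin{itemize}
\item[(a)] $DW$ is $L$-Lipschitz in $(x,y)$, $Z$ is $L$-Lipschitz in each argument, and $V$ is $L$-Lipschitz in $e$. The full gradient of $V$ satisfies $\|\nabla V(x+u,e)-\nabla V(x,e)\|\le L\|u\|^\nu$.
\item[(b)] $\big|V(x+u,e)-V(x,e)-\Phi(x+u)+\Phi(x)\big|\le L\|e\|\,\|u\|^\nu$.
\item[(c)] $\big\|W(x+u,z+v)-W(x,z+v)-\partial_xW(x,z)u\big\|\le L\|u\|(\|u\|+\|v\|)$.
\end{itemize}
\end{theorem}

\textbf{Remark}: Part (a) extends Theorem 4.1 of \citet{wu} to $e\ne0$. Our gains come from (b) and (c). To know differences of $\Phi$ within $\eps r$ on a ball of radius $r$, part (b) requires a residual accuracy of only $\eps r^{1-\nu}$. Part (c) involves no H\"older exponent, so linearizing in $x$ is accurate enough for radii up to order $\eps$.

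\subsection{Proof Sketch}
Both (b) and (c) bound a mixed second difference, which can be integrated in either variable. For (b) we integrate in $e$. For (c) we integrate in $z$ and use that $\partial_zW$ is Lipschitz in $x$. Appendix~\ref{app:structure} gives the details.

\section{Algorithm and Convergence Analysis}

\subsection{Algorithm Design}

TRUBiO (Trust-Region method for Uniformly convex Bilevel Optimization) calls Algorithm~\ref{alg:search} twice. The first call has a large radius and does nearly all of the descent. The second has radius of order $\eps^{p-1}$ and stays inside the last trust region of the first. The parameter $a\in[0,1-\nu]$ sets the large radius. Lines 2, 4 and 5 are implemented in Lemmas~\ref{lem:warm}--\ref{lem:model}. If a failed estimate leaves a step undefined, the current point is returned.

\begin{algorithm}[h]
\caption{\textsc{Search}$(x,z,r,\gamma,n)$}\label{alg:search}
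\begin{algorithmic}[1]
\STATE Set $R=3Lr$, $\tau=\gamma r/(12L)$ and $\beta=\min\{r/2,\ \gamma r^{1-\nu}/(2L)\}$.
\STATE Update $z$ so that $\|h(x,z)\|\le r$.
\FOR{$n$ rounds}
\STATE Obtain $\hat e$ with $\|\hat e-h(x,z)\|\le\beta$.
\STATE Build a continuous model $\widehat W=(\widehat W_f,\widehat W_h)$ such that\\ $\|\widehat W(u,v)-W(x+u,z+v)+W(x,z)\|\le\tau$ whenever $\|u\|\le r$ and $\|v\|_\infty\le R$.
\STATE Let $\widehat\Phi(u)=\min\{\widehat W_f(u,v):\|v\|_\infty\le R,\ \|\hat e+\widehat W_h(u,v)\|\le\tau\}$.
\STATE Let $(u^+,v^+)$ attain $\min_{\|u\|\le r}\widehat\Phi(u)$.
\STATE \textbf{if} $\widehat\Phi(u^+)>\widehat\Phi(0)-2\gamma r$ \textbf{then return} $(x,z)$ \textbf{else} $(x,z)\gets(x+u^+,z+v^+)$.
\ENDFOR
\STATE \textbf{return} $(x,z)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{TRUBiO}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $c_0=1/(3456\sqrt d\,L^3)$, $r_1=(c_0\eps)^{(p-1)(1-a)}$ and $r_2=(c_0\eps)^{p-1}$.
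\STATE $(\bar x,\bar z)=\textsc{Search}\big(x_0,\ S^{-1}(y_0),\ r_1,\ \eps/24,\ \lfloor24\Delta/(\eps r_1)\rfloor+1\big)$
\STATE $(\hat x,\hat z)=\textsc{Search}\big(\bar x,\ \bar z,\ r_2,\ \eps/4,\ \lfloor r_1/r_2\rfloor\big)$
\STATE \textbf{return} $\hat x$
\end{algorithmic}
\end{algorithm}

The subproblem in line 7 makes no oracle calls. Our model depends on $u$ through a linear map of rank at most $d+1$, so the subproblem has at most $2d+1$ effective variables. It is nonconvex and is solved globally.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:g}--\ref{ass:o} hold, and let $k$ be an interaction order. For $\eps,\delta\in(0,1/2)$ and $a\in[0,1-\nu]$, Algorithm~\ref{alg:main} returns $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\eps$ with probability at least $1-\delta$. It makes $\tO(\eps^{-\theta})$ oracle calls, where
\begin{equation}\label{eq:theta}
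\theta=\max\big\{\,2p-2,\ \ 2p-1-2(p-2)a,\ \ p+2-(p-k/2)a\,\big\}.
\end{equation}
If $p>2$ and $a=a_0:=\big(\frac{p-2}{d+p-1}\big)^{d+1}$, then \eqref{eq:theta} holds with $k=2$ for every problem. The same complexity suffices for $\E\|\nabla\Phi(\hat x)\|\le\eps$.
\end{theorem}

Let $k_p=2$ for $2\le p\le3$, and $k_p=4p^2-22p+32$ for $p\ge3$.

\begin{corollary}\label{cor:rates}
A suitable choice of $a$ gives the following exponents.
\begin{itemize}
\item[(i)] If $k\le k_p$, in particular if $d\le k_p$ or the problem is separable, then $\theta=\max\{4,2p-2\}$.
\item[(ii)] If $p>3$ and $d>k_p$, then $\theta=2p-1-\frac{4(p-2)(p-3)}{d+2p-8}$.
\item[(iii)] For every $p>2$ and every $d$, we have $\theta<\max\{p+2,2p-1\}<5p-6$.
\end{itemize}
\end{corollary}

\textbf{Remark}: The three terms of \eqref{eq:theta} pay for the second call, for tracking the residual in the first call, and for the models in the first call. At $a=0$ the radius is the one dictated by H\"older continuity, and $\theta=\max\{p+2,2p-1\}$. By (i), for $p\le3$ and $k=2$, uniform convexity has the same $\eps^{-4}$ rate as strong convexity.

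\subsection{Proof Sketch}\label{sec:sketch}

The proof rests on four lemmas, which are proved in Appendix~\ref{app:lemmas}. They apply to either call of \textsc{Search}, so that
\begin{equation}\label{eq:range}
(c_0\eps)^{p-1}\le r\le c_0\eps,\qquad \eps/24\le\gamma\le\eps/4,\qquad\tau=\Theta(\eps r),\qquad\beta=\Theta(\eps r^{1-\nu}).
\end{equation}
Each routine in the first three lemmas succeeds throughout the call with probability at least $1-\delta/6$.

\begin{lemma}\label{lem:warm}
If $\|h(x,z)\|\le G_0$ on input, line 2 costs $\tO(r^{-2})$ oracle calls.
\end{lemma}

\begin{lemma}\label{lem:track}
Over $n$ rounds, line 4 costs $\tO((1+nr)\beta^{-2})$ oracle calls.
\end{lemma}

\begin{lemma}\label{lem:model}
(a) Line 5 costs $\tO(\eps^{-2}(r^\nu/\eps)^{k/2-1})$ oracle calls per round. (b) If $p>2$ and $a=a_0$, all models of the first call can be built with $\tO(\eps^{-3}/r)$ oracle calls in total.
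\end{lemma}

\textbf{Remark}: For $k=2$, a model of the whole trust region costs no more than one gradient of accuracy $\eps$, up to logarithms. Part (a) uses a grid that is finer near the hyperplanes $z_i=0$. Part (b) reuses estimates from earlier rounds.

\begin{lemma}\label{lem:round}
Suppose $\|h(x,z)\|\le r$ at the start of a round, and lines 4 and 5 succeed. Then $\|h(x+u^+,z+v^+)\|\le r$, and
\[
\big|\widehat\Phi(u)-\widehat\Phi(0)-\Phi(x+u)+\Phi(x)\big|\le\gamma r\qquad\text{for all }\|u\|\le r .
\]
\end{lemma}

\textbf{Remark}: Every accepted step therefore lowers $\Phi$ by at least $\gamma r$. A rejected step certifies that no point of the trust region is lower by more than $3\gamma r$. The certificate of the first call keeps the second call short. Appendix~\ref{app:main} completes the proof.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $p\ge2$ and $d\ge1$ there is a choice of the constants in Assumptions~\ref{ass:g}--\ref{ass:o} with the following property. Suppose a randomized algorithm makes at most $N$ oracle calls and achieves $\E\|\nabla\Phi(\hat x)\|\le\eps$ on every such problem, for every $d_x$. Then, as $\eps\to0$:
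\begin{itemize}
\item[(i)] $N=\Omega(\eps^{-\max\{4,2p-2\}})$, even if only separable problems are considered.
\item[(ii)] If $m:=\lfloor d/2\rfloor\ge4p$, then $N=\Omega\big(\eps^{-(2p-1)\frac{m-1}{m-1+12p}}\big)$.
\end{itemize}
The hard instances also satisfy the relaxed smoothness and light-tail assumptions of \citet{wu}.
\end{theorem}

Let $\theta^*(p,d)$ be the infimum of all $\theta$ such that $O(\eps^{-\theta})$ calls suffice for every choice of the constants. The exponent in (ii) exceeds $2p-2$ exactly when $m-1>24p(p-1)$. Combining this with Corollary~\ref{cor:rates} gives the following.

\begin{corollary}
If $d\le k_p$, then $\theta^*(p,d)=\max\{4,2p-2\}$. If $p\ge3$ and $d\ge48p^2$, then $2p-2<\theta^*(p,d)<2p-1$, and $\theta^*(p,d)\to2p-1$ as $d\to\infty$. For fixed $p>3$, the gap $2p-1-\theta^*(p,d)$ is of exact order $1/d$.
\end{corollary}

\textbf{Remark}: The instance for (ii) has nearly $1/\eps$ stages. Each stage is a bowl with one narrow exit. Near the bottom of the bowl, the exit is visible only at an accurate lower-level solution. An algorithm must either compute that solution, at a cost close to $\eps^{-(2p-2)}$, or search for the exit blindly, which is expensive when $d$ is large. The proof is in Appendix~\ref{app:lower}.

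\section{Conclusion}

Under LLUC, the optimal oracle complexity is $\eps^{-\max\{4,2p-2\}}$ up to logarithms when $d\le k_p$ or the problem is separable. For $p\ge3$, the best exponent valid in all dimensions is $2p-1$. We have not determined $\theta^*(p,d)$ exactly for $d>k_p$. For $2<p<3$ we only know that its supremum over $d$ lies between $\max\{4,2p-1\}$ and $p+2$. Our bounds count oracle calls. The hidden constants and the work for the subproblems grow at least exponentially with $d$, and the algorithm needs to know $p$ and the problem constants.

\appendix

\section{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Apply uniform convexity between $0$ and the all-ones vector $\mathbf 1$. Since $h$ is $C$-Lipschitz in $z$,
\[
\frac\mu p\,d^{p/2}\le\int_0^1\langle h(x,t^{p-1}\mathbf 1)-h(x,0),\mathbf 1\rangle\,dt\le\frac{Cd}{p}.\qedhere
\]
\end{proof}

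\section{Proofs in Section~\ref{sec:structure}}\label{app:structure}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) The partial derivatives of $W$ are Lipschitz in $(x,y)$ by assumption, so $W$ is $C^1$. The function $g(x,\cdot)-\langle e,\cdot\rangle$ is uniformly convex and so has exactly one critical point. Since $S$ is a bijection, $Z$ is well defined. By the implicit function theorem it is $C^1$, with $\partial_eZ=J^{-1}$ and $\partial_xZ=-J^{-1}\partial_xh$. Both are bounded. The chain rule gives
\[
\nabla_eV=J^{-\top}\nabla_z\bar f,\qquad\nabla_xV=\nabla_x\bar f-(\partial_xh)^\top J^{-\top}\nabla_z\bar f,
\]
evaluated at $(x,Z(x,e))$. In particular $\|\nabla_eV\|\le l_{f,0}/\mu$.

The factors $\partial_xh$, $J^{-1}$ and $\nabla_z\bar f$ are bounded and Lipschitz in $(x,y)$. For $J^{-1}$ this follows from $J_1^{-1}-J_2^{-1}=J_1^{-1}(J_2-J_1)J_2^{-1}$. Hence both right-hand sides are Lipschitz in $(x,y)$. By \eqref{eq:S}, the points $(x,Z(x,e))$ and $(x+u,Z(x+u,e))$ are within $O(\|u\|^\nu)$ in $\dist$. This proves (a) for a large enough $L$.

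(b) The quantity to be bounded is $\big|\int_0^1\langle\nabla_eV(x+u,te)-\nabla_eV(x,te),e\rangle\,dt\big|$. Apply (a).

(c) The vector to be bounded equals
\[
\int_0^1\big(\partial_zW(x+u,z+tv)-\partial_zW(x,z+tv)\big)v\,dt+\big(W(x+u,z)-W(x,z)-\partial_xW(x,z)u\big).
\]
The two terms have norms at most $L\|u\|\|v\|$ and $L\|u\|^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:sketch}}\label{app:lemmas}

\subsection{Estimation Tools}

We use the median-of-means estimator \citep{minsker}. Let $X$ be a random vector in a Euclidean space with $\E\|X-\E X\|^2\le s^2$, and let $\delta'\le1/2$. From $O((1+s^2/t^2)\log(1/\delta'))$ independent copies, the estimator returns a point within $t$ of $\E X$ with probability at least $1-\delta'$. The constant is absolute. Below, to \emph{estimate} means to apply this estimator to fresh samples. The number of estimates is always bounded by a fixed polynomial in $1/\eps$. We take $\delta'=\delta/\mathrm{poly}(1/\eps)$ and use a union bound.

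Products with the $d$ basis vectors give an unbiased sample $\widetilde{DW}$ of $DW$. It takes $2d+2$ calls and has variance $O(1)$ in Frobenius norm. For a point $\xi=(x,z)$, a step $s$, and an independent $U$ uniform on $[0,1]$,
\begin{equation}\label{eq:inc}
\E\big(\widetilde{DW}(\xi+Us)\,s\big)=W(\xi+s)-W(\xi).
\end{equation}
The $h$-part of this sample has second moment $O(\|s\|^2)$, because $\partial_xh$ and $J$ are bounded. If $s$ changes only $z$, the same bound holds for the whole sample.

\subsection{Proof of Lemma~\ref{lem:warm}}

Let $e=h(x,z)$ with $\|e\|\le G_0$. Estimate $e$ within $r/8$ and $J$ within $\mu/8$, and replace $z$ by $z+v$, where $v=-\alpha\hat J^{-1}\hat e$. We have $\|\hat J^{-1}\|\le8/(7\mu)$, $\|I-J\hat J^{-1}\|\le1/7$ and $\|\hat e\|\le2G_0$. By \eqref{eq:S},
\[
\|h(x,z+v)-e-Jv\|\le2\sqrt d\,L\|v\|^{1+\nu}\le\alpha\|\hat e\|/7
\]
for a small enough constant $\alpha\in(0,1]$. Since $e+Jv=(1-\alpha)e+\alpha(e-\hat e)+\alpha(I-J\hat J^{-1})\hat e$,
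\[
\|h(x,z+v)\|\le(1-\alpha)\|e\|+\frac{\alpha r}8+\frac{2\alpha}7\Big(\|e\|+\frac r8\Big)\le\Big(1-\frac{5\alpha}7\Big)\|e\|+\frac{5\alpha}7\cdot\frac r4 .
\]
So the residual stays at most $G_0$, and it is at most $r$ after $O(\log(1/r))$ such steps. Each step costs $\tO(r^{-2})$ calls.\qed

\subsection{Proof of Lemma~\ref{lem:track}}

Split the rounds into epochs of length $K=\lceil1/r\rceil$. At the start of an epoch, estimate $h$ within $\beta/2$. After each accepted step, draw $b$ copies $X_1,\dots,X_b$ of the $h$-part of the sample in \eqref{eq:inc}. Add $(\lambda b)^{-1}\sum_l[\lambda X_l]$ to $\hat e$, where the clipping is coordinatewise. Steps have length $O(r)$, so the conditional second moment of each $X_l$ is at most $B^2r^2$ for a constant $B$.

Fix a coordinate and a sign. Number the samples of the epoch consecutively, and let $\bar X_l$ be the mean of $X_l$ given the past. The inequality $\exp([t])\le1+t+t^2$ holds for all real $t$. Therefore
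\[
\exp\Big(\sum_{l\le j}\big(\pm([\lambda X_l]-\lambda\bar X_l)-\lambda^2B^2r^2\big)\Big)
\]
is a supermartingale in $j$. Put $\iota=\log(2d/\delta')$, and choose $\lambda>0$ with $\lambda^2B^2r^2Kb=\iota$. By the maximal inequality for nonnegative supermartingales, with probability $1-\delta'$ all partial sums of $[\lambda X_l]-\lambda\bar X_l$ in the epoch are at most $2\iota$ in absolute value, in every coordinate.

The accumulated error in $\hat e$ is then at most $2\iota\sqrt d/(\lambda b)=2Br\sqrt{dK\iota/b}$. This is at most $\beta/2$ for $b=\lceil16dB^2r^2K\iota/\beta^2\rceil=\tO(r\beta^{-2})$. The total cost is $\tO(\lceil n/K\rceil\beta^{-2}+nb)$.\qed

\subsection{Proof of Lemma~\ref{lem:model}}

Let $H(v)=W(x,z+v)-W(x,z)$ on $[-R,R]^d$. We take $\widehat W(u,v)=\widehat Mu+\widehat H(v)$. By Theorem~\ref{thm:structure}(c) and \eqref{eq:range},
\[
\|W(x+u,z+v)-W(x,z)-\partial_xW(x,z)u-H(v)\|\le4\sqrt d\,L^2r^2\le\frac{\eps r}{864L}\le\frac\tau3 .
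\]
It therefore suffices to find a matrix $\widehat M$ within $\tau/(3r)=\Theta(\eps)$ of $\partial_xW(x,z)$, and a continuous $\widehat H$ within $\tau/3$ of $H$.

\textbf{Part (a).} Estimating $\widehat M$ costs $\tO(\eps^{-2})$. To build $\widehat H$, assume first that $k\ge d$.

\emph{The grid.} For each coordinate $i$, the function $t\mapsto t/R+S(z_i+t)/R^\nu$ is continuous and increasing on $[-R,R]$. By \eqref{eq:S} its range has length at most $4$. Divide the range into $2^j$ equal parts and take preimages. The product over $i$ is the level-$j$ grid, and these grids are nested. Both summands of the function are increasing, so a level-$j$ cell has diameter at most $4\sqrt dR\,2^{-j}$ in $z$ and at most $4\sqrt dR^\nu2^{-j}$ in $y$.

On such a cell, $H$ is thus within $16dLR^{1+\nu}4^{-j}$ of its linearization at a corner. Multilinear interpolation reproduces affine maps and is a convex combination of the corner values. Its error is therefore at most $32dLR^{1+\nu}4^{-j}$. Let $Q\ge0$ be the first level at which this is at most $\tau/6$. Since $r^\nu\ge c_0\eps$, we have $4^Q=O(r^\nu/\eps)$. It remains to find $H$ within $\tau/6$ at every level-$Q$ vertex and to interpolate.

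\emph{The vertex values.} Join each level-$0$ vertex to the origin, where $H=0$. For $j\ge1$, join each new level-$j$ vertex to a corner of a level-$(j-1)$ cell containing it. Level $j$ has $O(2^{jd})$ edges, each of length $O(r2^{-j})$. Using \eqref{eq:inc}, estimate the increment of $H$ along each edge within $\tau/(6(Q+1))$. As $4^j=O(1/\eps)$, one edge costs $\tO(1+\eps^{-2}4^{-j})=\tO(\eps^{-2}4^{-j})$. Every vertex is joined to the origin by at most $Q+1$ edges, so summing increments gives the required accuracy. The total cost is
\[
\tO\Big(\eps^{-2}\sum_{j=0}^Q2^{j(d-2)}\Big)=\tO\big(\eps^{-2}(r^\nu/\eps)^{k/2-1}\big).
\]

\emph{The case $k<d$.} For a set $F$ of coordinates, let $v_F$ equal $v$ on $F$ and $0$ elsewhere. M\"obius inversion gives $H(v)=\sum_E\sum_{F\subseteq E}(-1)^{|E\setminus F|}H(v_F)$. If $|E|>k$, the inner sum vanishes, because each summand of $H$ ignores some coordinate of $E$. So $H$ is a fixed linear combination of its restrictions to coordinate subspaces of dimension at most $k$. Apply the construction above to each restriction, with the tolerance divided by a constant.

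\textbf{Part (b).} Let $\varrho=c\eps$ for a small constant $c$. Keep a list of points, each stored with an estimate of $DW$ of accuracy $L\varrho$. In each round, add points of $\{x\}\times(z+[-R,R]^d)$ whose $\dist$ from the list exceeds $\varrho$, one at a time, until none is left. At each point of this set, the nearest stored estimate is then within $2L\varrho$ of $DW$. This provides $\widehat M$. Integrating these estimates along the segment from $z$ to $z+v$ gives $H(v)$ within $2L\varrho\sqrt dR\le\tau/6$. We interpolate on the level-$Q$ grid as before. Each stored point costs $\tO(\eps^{-2})$, so it suffices to show that $O(1/(\eps r))$ points are stored.

Let $a_j=a_0\big(\frac{d+p-1}{p-2}\big)^j$, so that $a_{d+1}=1$. The $d+1$ intervals $(\eps^{1-a_j},\eps^{1-a_{j+1}}]$, $0\le j\le d$, are disjoint. Hence for each stored point there is a $j$ whose interval contains no $|y_i|$. The \emph{type} of the point records this $j$ and, for each $i$, which of
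\[
y_i>\eps^{1-a_{j+1}},\qquad y_i<-\eps^{1-a_{j+1}},\qquad|y_i|\le\eps^{1-a_j}
\]
holds. There are $O(1)$ types. Fix one, and let $\lambda=\eps^{p-1-(p-2)a_{j+1}}\le\eps$. Since $(p-2)a_{j+1}\ge da_j+(p-1)a_0$, we have $r\le\lambda\eps^{da_j}\le\lambda$.

The iterates lie on a polygonal curve of Euclidean length $O(nr)=O(1/\eps)$ in $(x,z)$. Cut it into $O(1/(\eps\lambda))$ arcs of length at most $\lambda$. Consider the points of the fixed type that are stored while the iterate is on one arc. Their $x$-parts lie on a curve of length at most $\eps$, and their $z$-parts are within $O(\lambda)$ of each other. Since $S'=\nu|y|^{2-p}$, a coordinate $y_i$ of the first or second kind varies by $O(\lambda\eps^{-(p-2)(1-a_{j+1})})=O(\eps)$. Every other coordinate varies by at most $2\eps^{1-a_j}$. The points are $\varrho$-separated in $\dist$, so there are $O(\eps^{-da_j})$ of them. Summing over arcs gives $O(\eps^{-1-da_j}/\lambda)=O(1/(\eps r))$ points.\qed

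\subsection{Proof of Lemma~\ref{lem:round}}

Let $\bar e=h(x,z)-\hat e$, so $\|\bar e\|\le\beta$ and $\|\hat e\|\le2r$. Fix $\|u\|\le r$ and consider $v=Z(x+u,\bar e)-z$. Since $z=Z(x,h(x,z))$, we have $\|v\|\le L(r+\|\hat e\|)\le R$. Also $h(x+u,z+v)-h(x,z)=-\hat e$. So $v$ is feasible in line 6, and the minima in lines 6 and 7 exist by compactness.

Conversely, every feasible $v$ satisfies $\|h(x+u,z+v)-\bar e\|\le2\tau$. This proves the first claim, because $\beta+2\tau\le r$. Moreover, $\bar f(x+u,z+v)=V(x+u,h(x+u,z+v))$ is within $2L\tau$ of $V(x+u,\bar e)$. Hence
\[
|\widehat\Phi(u)-V(x+u,\bar e)+\bar f(x,z)|\le(2L+1)\tau\le\gamma r/4 .
\]
Use this at $u$ and at $0$, and apply Theorem~\ref{thm:structure}(b). The total error is at most $\gamma r/2+L\beta r^\nu\le\gamma r$.\qed

\section{Proof of Main Theorem~\ref{thm:main}}\label{app:main}

\textbf{Correctness.} With probability at least $1-\delta$ all routines succeed. By induction, Lemma~\ref{lem:round} then applies in every round, and the second call starts with residual at most $r_1\le G_0$.

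Each accepted step of the first call lowers $\Phi$ by at least $\eps r_1/24$. If all its steps were accepted, the decrease would exceed $\Delta$. So it returns in line 8, and
\begin{equation}\label{eq:trap}
\Phi(\bar x+u)\ge\Phi(\bar x)-\eps r_1/8\qquad\text{for all }\|u\|\le r_1 .
\end{equation}
If the second call accepted all of its $\lfloor r_1/r_2\rfloor>r_1/(2r_2)$ steps, it would stay within $r_1$ of $\bar x$ and lower $\Phi$ by more than $\eps r_1/8$. This contradicts \eqref{eq:trap}. So it also returns in line 8, and $\Phi(\hat x+u)\ge\Phi(\hat x)-3\eps r_2/4$ for all $\|u\|\le r_2$.

Take $u$ of length $r_2$ along $-\nabla\Phi(\hat x)$. Theorem~\ref{thm:structure}(a) gives $\Phi(\hat x+u)\le\Phi(\hat x)-r_2\|\nabla\Phi(\hat x)\|+Lr_2^{1+\nu}$. Therefore $\|\nabla\Phi(\hat x)\|\le3\eps/4+Lc_0\eps\le\eps$.

\textbf{Complexity.} By Lemmas~\ref{lem:warm}--\ref{lem:model}, \eqref{eq:range} and $\beta\le r$, a call with $n$ rounds costs
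\[
\tO\Big((1+nr)\,\eps^{-2}r^{2\nu-2}+n\,\eps^{-2}(r^\nu/\eps)^{k/2-1}\Big).
\]
In the first call, $nr=O(1/\eps)$, $r=\Theta(\eps^{(p-1)(1-a)})$ and $r^\nu/\eps=\Theta(\eps^{-a})$. The two exponents are
\[
3+2(p-2)(1-a)\qquad\text{and}\qquad3+(p-1)(1-a)+(k/2-1)a .
\]
These are the last two terms of \eqref{eq:theta}. For $a=a_0$, which is at most $1-\nu$, Lemma~\ref{lem:model}(b) removes the summand $(k/2-1)a$. In the second call, $nr\le c_0\eps$ and $r=\Theta(\eps^{p-1})$. Its cost is $\tO(\eps^{-(2p-2)}+\eps^{-p})=\tO(\eps^{-(2p-2)})$.

\textbf{Expectation.} A unit step from $x_0$ shows that $\|\nabla\Phi(x_0)\|\le\Delta+L$. In every run $\|\hat x-x_0\|=O(1/\eps)$, so $\|\nabla\Phi(\hat x)\|=O(1/\eps)$ by Theorem~\ref{thm:structure}(a). It suffices to run the algorithm with accuracy $\eps/2$ and with $\delta$ a small multiple of $\eps^2$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
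(i) For $p\le3$ take $a=1-\nu$. The terms of \eqref{eq:theta} are $2p-2$, $5-2\nu$ and $4$, and none exceeds $4$. For $p\ge3$ take $a=1/(2p-4)\le1/2\le1-\nu$. The second term equals $2p-2$. The third is at most $2p-2$ exactly when $k\le2p+4(p-2)(p-4)=k_p$.

(ii) Take $k=d$ and $a=(2p-6)/(d+2p-8)$, which makes the last two terms equal. The condition $d>k_p$ gives $a<1/(2p-4)$, so they exceed the first term.

(iii) Take $a=a_0>0$ and use \eqref{eq:theta} with $k=2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All instances start at $(x_0,y_0)=(0,0)$ and have
\[
g(x,y)=\tfrac1p\|y\|_p^p-\langle c(x),y\rangle,
\]
where $c$ and its Jacobian are bounded and the Jacobian is Lipschitz, with constants $O(1)$. Then $h=z-c(x)$, $J=I$ and $\Phi(x)=\bar f(x,c(x))$. The function $|t|^p/p$ is uniformly convex with modulus $2^{2-p}$, so Assumption~\ref{ass:g} holds with $\mu=2^{2-p}d^{1-p/2}$. Relaxed smoothness holds because $\|\nabla_{yy}^2g\|\le(p-1)(1+\|c\|+\|\nabla_yg\|)$. Any noise in $\nabla_yg$ will be Gaussian with variance $O(1)$, hence light-tailed. We may allow each call to return all five derivatives.

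\subsection{Part (i)}

Theorem 3 of \citet{arj23} states the following. On functions with $1$-Lipschitz gradient and initial gap $1$, given unbiased gradients of variance at most $1$, every randomized algorithm needs $\Omega(\eps^{-4})$ calls to reach $\E\|\nabla\Phi(\hat x)\|\le\eps$, in sufficiently high dimension. Taking $c=0$ and $f$ independent of $y$ gives $N=\Omega(\eps^{-4})$.

For the other bound, let $d_x=1$, $t_0=2(60\eps)^{p-1}\le1/2$ and $t\in\{t_0,-t_0\}$. Put
\[
c(x)=(\tanh x-t,0,\dots,0),\qquad\bar f(x,z)=\tfrac12(|x|-1)_+^2+\int_0^{z_1}[S(s)]\,ds .
\]
Since $\partial_{z_1}\bar f=[y_1]$, Assumption~\ref{ass:f} holds. The oracle differentiates $f$ and $g+\zeta y_1$, where $\zeta\sim\mathcal N(0,1)$. We have
\[
\Phi'(x)=[S(\tanh x-t)]\operatorname{sech}^2x+\sgn(x)(|x|-1)_+ ,
\]
and the two terms never have opposite signs. If $|\Phi'(x)|\le4\eps$, then $|x|\le2$ and $\operatorname{sech}^2x>1/15$. Thus $|\tanh x-t|\le t_0/2$, and $x$ has the sign of $t$. By Markov's inequality, the algorithm identifies $t$ with probability at least $3/4$. Each call adds at most $2t_0^2$ to the KL divergence between the two transcripts. Pinsker's inequality gives $1/2\le t_0\sqrt N$, so $N=\Omega(\eps^{-(2p-2)})$.\qed

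\subsection{Part (ii)}

The notation of this subsection is independent of the algorithm's. We assume $d=2m$; if $d$ is odd, the last coordinate is left unused. Let $\alpha=(2p-1)/(m-1+12p)$, which is below $1/8$ because $m\ge4p$. Set
\[
A=\eps^{-\alpha},\qquad w=\eps^{p-1}A^{6p-4},\qquad T=\lfloor\eps^{-1}A^{-8}\rfloor,\qquad\eta=144\eps A^2,\qquad\Lambda=\Lambda_0A^4,
\]
where $\Lambda_0$ is a large constant. As $\eps\to0$, we have $A,T\to\infty$ and $w\to0$, so we assume $A\ge4$ and $w\le1/8$. Note that
\begin{equation}\label{eq:par}
w^\nu=\eps A^{6+2\nu},\qquad Tw^{-2}=\Theta(\eps^{-(2p-1)}A^{-12p})=\Theta(A^{m-1}).
\end{equation}
We must show that $N=\Omega(A^{m-1})$.

\textbf{One stage.} For $j=1,\dots,T$, draw $v_j$ uniformly from the unit sphere of $\R^m$ and $t_j$ uniformly from the ball of radius $w$ in $\R^m$, all independently. Let $b(q)=(1-q)_+^3$ and $\rho(u)=(w^2+\|u\|^2)^{1/2}$. For $u,t\in\R^m$ define
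\[
q_j(u,t)=\frac{A^2\big(\|u-\langle u,v_j\rangle v_j\|^2+\|t-t_j\|^2\big)}{\rho(u)^2},\qquad\phi_j(u,t)=\rho(u)-3\langle u,v_j\rangle\,b(q_j(u,t)),
\]
and $\psi_j(u)=\phi_j(u,t_j)$. Outside the set $\{q_j<1\}$ we have $\phi_j=\rho$.

\begin{lemma}\label{lem:stage}
(a) $-2\rho\le\phi_j\le4\rho$, $\|\nabla\phi_j\|=O(A)$ and $\|\nabla^2\phi_j\|=O(A^2/\rho)$. (b) If $\psi_j(u)\le-1$, then $\|u\|>1/4$ and $q_j(u,t_j)<1$. (c) $\|\nabla\psi_j\|\ge1/(36A^2)$ everywhere.
\end{lemma}

\begin{proof}
We have $|\langle u,v_j\rangle|\le\rho$, $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$. On $\{q_j\le1\}$, the numerator of $q_j$ has gradient $O(A\rho)$ and Hessian $O(A^2)$. So on this set $\|\nabla q_j\|=O(A/\rho)$ and $\|\nabla^2q_j\|=O(A^2/\rho^2)$. This gives (a). If $\psi_j\le-1$, then $\rho\ge1/2$ and $b(q_j)>0$, which gives (b).

For (c), write $s=\langle u,v_j\rangle$, $n=\|u-sv_j\|$ and $q=A^2n^2/\rho^2$. Then
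\[
\partial_s\psi_j=\frac s\rho-3b(q)-6q|b'(q)|\frac{s^2}{\rho^2},\qquad
\partial_n\psi_j=\frac n\rho\Big(1+6A^2|b'(q)|\,\frac s\rho\Big(1-\frac{n^2}{\rho^2}\Big)\Big).
\]
If $q\le1/9$, then $\partial_s\psi_j\le1-3(8/9)^3<-1$. If $s/\rho\le-1/(36A^2)$, then $\partial_s\psi_j\le-1/(36A^2)$. In the remaining case $n/\rho>1/(3A)$, and $|b'|\le3$ gives $\partial_n\psi_j\ge1/(6A)$.
\end{proof}

\textbf{The instance.} Fix four smooth maps with bounded first and second derivatives:
\begin{itemize}
\item $\kappa:\R^m\to[0,1]$, equal to $1$ for $\|u\|\le1/8$ and to $0$ for $\|u\|\ge1/4$;
\item a bounded radial map $\pi:\R^m\to\R^m$, with $\pi(u)=u$ for $\|u\|\le1/4$ and $\|\pi(u)\|\ge1/4$ otherwise;
\item a nondecreasing $\ell:\R\to[-3,\infty)$, equal to the identity on $[-2,\infty)$;
\item $\omega:\R\to[0,1]$, equal to $0$ below $0.6$ and to $1$ above $0.7$.
\end{itemize}
For $x=(x_1,\dots,x_T)\in(\R^m)^T$, let $P_0=1$ and
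\[
\Sigma_i=\sum_{j\le i}(\psi_j(x_j)+2)_+^2,\qquad P_i=b(\Sigma_i),\qquad\chi_i=\omega(P_{i-1}-P_i).
\]
Thus $1=P_0\ge P_1\ge\dots\ge P_T\ge0$, and $P_i>0$ forces $\psi_j(x_j)<-1$ for all $j\le i$. Call $i$ \emph{active} at $x$ if $P_{i-1}-P_i>1/2$. At most one index is active, and $\chi_i$ vanishes near $x$ for every other index. With $\tilde\phi_i(u,t)=\kappa(u)\phi_i(u,t)$, define
\begin{align*}
c(x)&=A^{-2}\sum_i\chi_i(x)\,(\pi(x_i),t_i),\\
\Phi_1(x)&=-\Lambda\sum_{i=1}^TP_i(x)+\sum_j(1-\kappa(x_j))\,\ell(\psi_j(x_j)),\\
\bar f(x,z)&=\eta\,\Phi_1(x)+\eta\sum_i\chi_i(x)\,\tilde\phi_i(A^2z).
\end{align*}
The derivatives of $\bar f$ are returned exactly. A sample of $g$ replaces each pair $(\pi(x_i),t_i)$ in $c$ by $(\pi(x_i),t_i+\zeta)$, where $\zeta\sim\mathcal N(0,I_m)$.

\begin{lemma}
This instance satisfies Assumptions~\ref{ass:g}--\ref{ass:o} with constants that depend only on $p$ and $d$.
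\end{lemma}

\begin{proof}
Where $\Sigma_i\le1$, Lemma~\ref{lem:stage} gives $\|\nabla\psi_j\|=O(A)$ and $\|\nabla^2\psi_j\|=O(A^2)$ for $j\le i$. The summands of $\Sigma_i$ use disjoint blocks. So on this set $\|\nabla\Sigma_i\|=O(A\sqrt{\Sigma_i})$, and $\|\nabla^2\Sigma_i\|=O(A^2)$ almost everywhere. Elsewhere $P_i=0$. Hence $\nabla P_i$ and $\nabla\chi_i$ are $O(A)$-bounded and $O(A^2)$-Lipschitz, uniformly in $T$. Locally, at most one $\chi_i$ is nonzero. The conditions on $c$ and the variance bounds follow.

The second sum in $\Phi_1$ has a block-diagonal Hessian of norm $O(A^2)$. So $\eta\nabla\Phi_1$ is Lipschitz with constant $O(\eta\Lambda TA^2)=O(1)$. Next, $\tilde\phi_i=O(1)$, $\|\nabla\tilde\phi_i\|=O(A)$ and $\|\nabla^2\tilde\phi_i\|=O(A^2/\rho)$. So the gradient of the last term of $\bar f$ is bounded, and Lipschitz in $x$, with constant $O(\eta A^4)=O(1)$.

It remains to check Lipschitz continuity in $y$. Write $\xi=(u,t)=A^2z$, so that $d\xi_l/dy_l=(p-1)A^{2\nu}|\xi_l|^{1-\nu}$. The derivatives of $\tilde\phi_i$ and $\nabla\tilde\phi_i$ in $\xi_l$ vanish unless $|\xi_l|\le2\rho\le1$. Indeed, $\|u\|\le\rho\le1/2$ on the support of $\kappa$, and $\phi_i$ depends on $t$ only where $q_i\le1$, which forces $\|t\|\le w+\rho/A$. Using $\rho\ge w$ and \eqref{eq:par}, we get
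\[
\|\partial_{y_l}\nabla_x\bar f\|=O(\eta A^{2+2\nu})=O(1),\qquad\|\partial_{y_l}\nabla_z\bar f\|=O(\eta A^{4+2\nu}\rho^{-\nu})=O(1).
\]
Finally, $\Phi(0)=O(\eta)$ and $\inf\Phi\ge-\eta(\Lambda T+3T+O(1))$, so the initial gap is $O(1)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $P_T(x)=0$, then $\|\nabla\Phi(x)\|\ge4\eps$.
\end{lemma}

\begin{proof}
We have $\Phi=\eta(\Phi_1+\Phi_2)$, where $\Phi_2=\sum_i\chi_i\,\tilde\phi_i\big(\chi_i\cdot(\pi(x_i),t_i)\big)$. By the chain rule $\|\nabla\Phi_2\|=O(A^2)$, with a constant independent of $\Lambda_0$. Also, each $-\nabla_{x_j}P_i$ is a nonnegative multiple of $\nabla\psi_j(x_j)$.

\emph{Case 1: some $P_i$ lies in $[0.1,0.9]$.} Then $\Sigma_i$ and $|b'(\Sigma_i)|$ are bounded below by positive absolute constants. For $j\le i$, Lemma~\ref{lem:stage}(b) shows that $\kappa=0$ near $x_j$. Thus $\nabla_{x_j}\Phi_1=\lambda_j\nabla\psi_j(x_j)$ with $\lambda_j\ge2\Lambda|b'(\Sigma_i)|(\psi_j(x_j)+2)_+$. By Lemma~\ref{lem:stage}(c),
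\[
\|\nabla\Phi_1\|\ge\frac{2\Lambda|b'(\Sigma_i)|\sqrt{\Sigma_i}}{36A^2}\ge\|\nabla\Phi_2\|+1
\]
once $\Lambda_0$ is large enough. So $\|\nabla\Phi\|\ge\eta\ge4\eps$.

\emph{Case 2: no $P_i$ lies in $[0.1,0.9]$.} Since $P_0=1$ and $P_T=0$, some $i$ has $P_{i-1}>0.9$ and $P_i<0.1$. Near $x$ we then have $\chi_i=1$ and $\psi_i(x_i)>-2$. Hence $\Phi_2=\kappa(x_i)\psi_i(x_i)$ and $\ell(\psi_i(x_i))=\psi_i(x_i)$ there. It follows that
\[
\nabla_{x_i}\Phi=\eta\nabla_{x_i}\Big(\psi_i(x_i)-\Lambda\sum_lP_l\Big)=\eta(1+\lambda)\nabla\psi_i(x_i)
\]
for some $\lambda\ge0$. Its norm is at least $\eta/(36A^2)=4\eps$.
\end{proof}

\textbf{What a query reveals.} Let $\mathcal C_j=\{u\ne0:\|u-\langle u,v_j\rangle v_j\|\le2\|u\|/A\}$. A query $(x,z)$, with $(u,t)=A^2z$, \emph{hits} stage $j$ if
\[
x_j\in\mathcal C_j,\qquad\text{or}\qquad u\in\mathcal C_j,\qquad\text{or}\qquad\|t-t_j\|\le2w/A .
\]
By the volumes of spherical caps and balls, a query that is independent of $(v_j,t_j)$ hits $j$ with probability $O(A^{1-m})$.

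Consider a query that does not hit $j$. The inequality $q_j(u,t)\le1$ would imply $u\in\mathcal C_j$ if $\|u\|\ge w$, and $\|t-t_j\|\le2w/A$ otherwise. So $\phi_j=\rho$ near $(u,t)$. In the same way, if $\|x_j\|\ge w$, then $\psi_j=\rho$ near $x_j$. If $\|x_j\|<w$, then $\kappa=1$ and $\psi_j>-1$ near $x_j$. In both cases $P_i=0$ near $x$ for all $i\ge j$. Consequently, replacing $\phi_j$ by $\rho$ does not change $\bar f$ or any $P_i$ near the query. The answer thus depends on $(v_j,t_j)$ only through $t_j+\zeta$, and only if $j$ is active.

\textbf{Counting queries.} Treat $(\hat x,0)$ as an additional, unanswered query. By Markov's inequality and Lemma~\ref{lem:large}, we have $P_T(\hat x)>0$ with probability at least $3/4$. By Lemma~\ref{lem:stage}(b), the last query then hits every stage.

Let $N_j$ be the number of answered queries at which $j$ is active. Since $\sum_jN_j\le N$, we can fix $j$ with $\E N_j\le N/T$. Put $n=\lceil4N/T\rceil$. With probability at least $1/2$, stage $j$ is hit and $N_j\le n$.

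Generate the noise from two independent streams: $\zeta_1,\zeta_2,\dots$ for the successive queries at which $j$ is active, and a second stream for the others. This does not change the law of the run. Consider a simulator that is given the algorithm's seed, the second stream, all $(v_i,t_i)$ with $i\ne j$, and the vectors $Y_l=t_j+\zeta_l$ for $l\le n$. It runs the algorithm with $\phi_j$ replaced by $\rho$. It uses the next $Y_l$ whenever $j$ is active, and halts if none is left. When $N_j\le n$, its queries agree with the true ones up to and including the first hit. So it hits $j$ with probability at least $1/2$.

Now give the simulator $Y_l=\zeta_l$ instead. Its queries become independent of $(v_j,t_j)$, so it hits $j$ with probability $O((N+1)A^{1-m})$. By Pinsker's inequality, the two joint laws of $(v_j,t_j)$ and the simulator's input differ by at most $w\sqrt n/2$ in total variation. Therefore
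\[
\frac12\le O\big((N+1)A^{1-m}\big)+\frac w2\sqrt{\frac{4N}T+1}.
\]
Together with \eqref{eq:par}, this gives $N=\Omega(\min\{A^{m-1},Tw^{-2}\})=\Omega(A^{m-1})$.\qed

\end{document}
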